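# Piecewise-Constant Vector Signals on Graphs: Efficient Estimation Costs $\sqrt d$ per Boundary Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal assigns a vector in $\mathbb R^d$ to each of the $n$ vertices of a connected graph. It takes $K$ distinct values, changes across $s$ edges, and is observed in Gaussian noise. For $d=1$, Fan and Guan (2018) showed that $\alpha$-expansion over a discretized set of values attains the minimax rate on sparse graphs. They left open how to avoid the discretization, whose size grows exponentially with $d$. We give a version of $\alpha$-expansion that needs no discretization and has squared error $\tilde O(Kd+s\sqrt d)$ in polynomial time on every graph. Exhaustive search achieves $\tilde O(Kd+s)$, but we prove that the factor $\sqrt d$ is necessary under the hypergraph planted clique conjecture, even for one connected object in a two-dimensional image. More generally, time $n^{O(D)}d$ suffices for error $\tilde O(Kd+s\sqrt{d/D})$, and the second term is necessary for polynomial estimators of degree $D$.

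## 1 INTRODUCTION

Many good statistical estimators are defined by NP-hard optimization problems. Sometimes the hardness is harmless, because an approximate solution is as accurate as the exact one. In other problems, every efficient method appears to lose accuracy. Telling these situations apart is a basic task of learning theory.

We study this question for signals that are piecewise constant on a graph. In a hyperspectral image, each pixel carries a long vector of measurements, and pixels of the same material share a mean. In multi-task learning over a network, each vertex has a parameter vector, and most neighbors have the same one. The simplest model of such data is

$$Y_v=\theta_v+\xi_v,\qquad v\in V, \tag{1}$$

where $G=(V,E)$ is a known connected graph on $n\ge2$ vertices, $\theta_v\in\mathbb R^d$, and the $\xi_v$ are independent $N(0,I_d)$. Any other known noise level reduces to this one by scaling. Let $K(\theta)$ be the number of distinct values of $\theta$, and let $s(\theta)$ be the number of edges whose endpoints have different values. The loss is $\|\hat\theta-\theta\|^2=\sum_v\|\hat\theta_v-\theta_v\|^2$.

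With unlimited computation, the loss can be made $\tilde O(Kd+s)$, where $\tilde O$ hides powers of $\log n$. The first term pays for the values and the second for the boundaries. In particular, the cost of a boundary does not grow with the dimension.

For scalar signals, computation is no obstacle. Fan and Guan (2018) discretize the real line and run the $\alpha$-expansion algorithm of Boykov et al. (2001) on the resulting Potts model. They prove that its local minima have the same statistical guarantees as the global minimum. They also point out that discretization is costly to extend to multi-dimensional parameters, and they ask for algorithms that avoid it. Indeed, a net in $\mathbb R^d$ has exponential size, while treating the coordinates separately gives a bound of order $sd$.

**Question 1.** *Can the rate $\tilde O(Kd+s)$ be attained in time polynomial in $n$ and $d$? If not, what is the best rate that can?*

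**Our Results.** We replace the net by averages of the data over small families of vertices. These labels are very noisy, so we correct their costs for bias and charge for their uncertainty (Theorem 1 and Corollary 1).

**Informal Theorem.** *On every connected graph, and without knowing $K$ or $s$, a version of $\alpha$-expansion has loss $\tilde O(Kd+s\sqrt d)$ in time $O(n^3+n^2d)$. For $1\le D\le\lceil d/\log n\rceil$, it has loss $\tilde O(Kd+s\sqrt{d/D})$ in time $n^{O(D)}d$.*

When every region contains a ball of comparable size, the same algorithm reaches $\tilde O(Kd+s)$ in polynomial time (Corollary 2). Our second result shows that thin regions rule this out in general (Theorem 2).

**Informal Theorem.** *Under the hypergraph planted clique conjecture, no polynomial-time estimator has risk $(d+s)\,d^{1/2-\varepsilon}$ for any $\varepsilon>0$. This holds on the two-dimensional grid, for signals that are constant on one connected set and zero elsewhere.*

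Under that conjecture, then, the answer to Question 1 is no, and the best exponent of $d$ in the cost of a boundary edge is exactly $1/2$. Our last result is unconditional and covers the whole range of $D$, for a restricted class of estimators (Theorem 3).

**Informal Theorem.** *On the grid, every estimator that is a polynomial of degree $D$ has worst-case risk $\Omega(s\sqrt{d/D}/\log^2 s)$ over signals with at most two connected regions and $s$ boundary edges.*

## 2 RELATED WORK

Scalar denoising on graphs has been studied through total variation (Hütter and Rigollet, 2016; Padilla et al., 2018) and through $\alpha$-expansion (Fan and Guan, 2018; Xu and Fan, 2021; Yu et al., 2022). Methods for vector signals include the network lasso (Hallac et al., 2015) and vector-valued trend filtering (Varma et al., 2020). To our knowledge, the published polynomial-time guarantees that apply to (1) without separation assumptions either pay order $d$ per boundary edge or, like rank truncation, pay order $K(n+d)$.

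Our analysis uses the local-optimality inequality of Boykov et al. (2001). We need it in the form emphasized by Lang et al. (2018), where node costs are compared exactly and only edge weights are doubled. This matters here because the node costs contain an unknown offset of order $nd$, which would make a multiplicative approximation of the objective useless. Label costs and labels fitted to samples of the data appear in Delong et al. (2012). Moves that open one label and close many are used for facility location by Charikar and Guha (1999).

The scale $\sqrt d$ is familiar from high-dimensional change-point detection (Liu et al., 2021) and clustering (Even et al., 2024). Enumerating subsets of size $D$ gives similar time trade-offs in sparse PCA (Ding et al., 2019; Holtzman et al., 2020). Our setting has arbitrarily many unknown values, regions of very different sizes, and no separation between values.

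Reductions from planted clique to estimation go back to Berthet and Rigollet (2013) and Ma and Wu (2015). We use the standard steps of Gaussianization and cloning (see Brennan et al., 2018), starting from the hypergraph version of the problem (Zhang and Xia, 2018; Brennan and Bresler, 2020). Those reductions produce scattered supports. The new difficulty is to draw a connected planar object without knowing where it lies.

Arias-Castro et al. (2008) study statistical limits for detecting a path in scalar noise, using the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998). Section 6 combines such paths with the low-degree method (see Kunisky et al., 2019).

## 3 BACKGROUND

Logarithms are natural unless marked otherwise. Running times count real arithmetic operations.

### 3.1 The Statistical Rate

Neither term of $Kd+s$ can be dropped on a large grid. If the partition is revealed, estimating its $K$ values still has minimax risk $Kd$. For the second term, give a straight segment a known unit vector as its value. Let $m$ evenly spaced, nonadjacent pixels next to it join it independently with probability $1/2$. Then $K=2$ and $s=O(m)$, and each such pixel contributes a constant to the Bayes risk.

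We use two tail bounds, each of which fails with probability at most $2e^{-x}$ (the second is from Laurent and Massart, 2000):

$$|N(0,1)|\le\sqrt{2x},\qquad |\chi^2_m-m|\le2\sqrt{mx}+2x. \tag{2}$$

The second implies $\chi_m^2\le 2m+3x$.

### 3.2 Runs

Fix a spanning tree of $G$, and identify $V$ with $[n]$ in depth-first order, as in Herbster et al. (2008) and Padilla et al. (2018). A *run* of $S\subseteq[n]$ is a maximal interval in $S$, and $r(S)$ is the number of runs. The *classes* of a function $f$ on $[n]$ are its nonempty level sets. We write $K(f)$ for the number of classes and $r(f)$ for their total number of runs.

Depth-first search crosses each tree edge twice, so every signal satisfies

$$K(\theta)\le r(\theta)\le 2s(\theta)+1. \tag{3}$$

A *dyadic interval* has the form $\{i2^j+1,\dots,(i+1)2^j\}$. There are at most $2n$ of them in $[n]$. Every interval contains a dyadic interval of at least a quarter of its length.

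### 3.3 Expansion Moves

**Definition 1 (Expansion and Merge).** Let $f$ be a labeling of $[n]$ and $A$ a label. An *$A$-expansion* of $f$ gives label $A$ to some set of vertices and leaves the others unchanged. It is an *$A$-merge* if that set is a union of classes of $f$.

### 3.4 Hypergraph Planted Clique

The input is a $p$-uniform hypergraph on $\nu$ vertices. Under the null hypothesis, each hyperedge is present independently with probability $1/2$. Under the alternative, we also add all hyperedges inside a uniformly random set of $\kappa$ vertices. In the *partite* version, the vertices are divided into $\kappa$ known blocks of equal size, and the set contains one uniformly random vertex from each block.

**Conjecture (HPC).** *Fix $p\ge3$ and $\delta>0$. Along any sequence with $\nu\to\infty$ and $\kappa\le\nu^{1/2-\delta}$, no randomized polynomial-time test has both error probabilities tending to zero.*

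See Zhang and Xia (2018) and Luo and Zhang (2020). *Partite HPC* is the same statement for the partite version (Brennan and Bresler, 2020).

## 4 $\alpha$-EXPANSION WITH LABELS DRAWN FROM THE DATA

In this section we define an energy whose labels are subsets of $V$. We show that, up to an additive constant, it is within a constant factor of a noiseless energy. We then show that local search approximates the noiseless optimum.

Let $D\ge1$ be an integer. Let $\mathcal A$ be a family of at most $n^{2D}$ nonempty subsets of $V$ that includes the singletons. The label $A\in\mathcal A$ stands for $\bar\theta_A$, the average of $\theta$ over $A$. We observe only the corresponding average $\bar Y_A$. Set

$$\lambda=400\Big(\log n+\sqrt{d\log n/D}\Big),\qquad \rho=\lambda D,\qquad \gamma=d+10\rho .$$

The observed and noiseless node costs are

$$c(v,A)=\|Y_v-\bar Y_A\|^2+\frac{(2\cdot\mathbf 1[v\in A]-1)\,d+\rho}{|A|},\qquad c^*(v,A)=\|\theta_v-\bar\theta_A\|^2+\frac{\rho}{|A|}.$$

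The term in $d$ removes the bias caused by the noise in $\bar Y_A$. The term in $\rho$ discourages using a small set to label a large region.

Write $c(S,A)=\sum_{v\in S}c(v,A)$ and, for $f:V\to\mathcal A$, write $c(f)=\sum_vc(v,f(v))$. We use the same notation for other costs. Define

$$Q(f)=c(f)+\lambda r(f)+\gamma K(f),\qquad Q^*(f)=c^*(f)+\lambda r(f)+\gamma K(f).$$

Let $\Pi_f$ be the orthogonal projection that averages a signal over each class of $f$.

> **Algorithm 1.**
>
> 1. Initialize $f(v)=\{v\}$ for all $v$.
> 2. For each $A\in\mathcal A$, form two candidates:
>    - the $A$-expansion $f'$ of $f$ that minimizes $c(f')+\lambda r(f')$;
>    - the $A$-merge that relabels each class $T$, with current label $B$, for which $c(T,A)-c(T,B)<\gamma$.
> 3. If some candidate has $Q(f')\le Q(f)-\gamma$, replace $f$ by $f'$ and return to step 2. Do this at most $2n$ times.
> 4. Output $\hat\theta=\Pi_fY$.

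The first candidate is found by a two-state dynamic program along $[n]$. Once the node costs are tabulated, each candidate takes time $O(n)$. The total time is therefore $O((n^2+nd)|\mathcal A|)$.

Let $\tilde c(v,A)=c(v,A)-\|\xi_v\|^2$. The algorithm cannot compute $\tilde c$, but replacing $c$ by $\tilde c$ changes none of its decisions.

**Lemma 1 (Cost Guarantees).** *With probability at least $1-n^{-4}$, all nonempty $S\subseteq V$, all $A\in\mathcal A$ and all labelings $f$ satisfy*

$$|\tilde c(S,A)-c^*(S,A)|\le\tfrac12c^*(S,A)+\tfrac14\big(\lambda r(S)+\rho\big), \tag{4}$$

$$\|\Pi_f\xi\|^2\le 2dK(f)+\lambda r(f). \tag{5}$$

The proof is in Appendix A.1. Call $f$ *terminal* if no candidate passes the test in step 3. The next lemma holds for node costs of either sign.

**Lemma 2 (Local Optimality).** *Let $f$ be terminal, with classes $T_j$ and labels $B_j$. Let $g$ be any labeling, and for each $j$ let $A_j$ be any label used by $g$. Then*

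$$\tilde c(f)+\lambda r(f)\le\tilde c(g)+2\lambda r(g)+2\gamma K(g), \tag{6}$$

$$\gamma K(f)\le2\gamma K(g)+\sum_j\tilde c(T_j,A_j)-\tilde c(f). \tag{7}$$

*Proof.* An expansion adds at most one label. Since $f$ is terminal, no expansion decreases $\tilde c+\lambda r$ by more than $2\gamma$.

For each class of $g$, consider the expansion of $f$ that gives this class its label under $g$. Sum the changes over these $K(g)$ expansions. The changes in node cost sum to $\tilde c(g)-\tilde c(f)$. Let $E_f$ and $E_g$ be the sets of pairs $(v,v+1)$ cut by $f$ and by $g$. A pair in $E_g\setminus E_f$ becomes cut in at most two of the expansions. A pair in $E_f\setminus E_g$ becomes uncut in one. No other pair becomes newly cut. So the changes in $r$ sum to at most

$$2|E_g\setminus E_f|-|E_f\setminus E_g|\le 2|E_g|-|E_f|\le 2r(g)-r(f),$$

which proves (6).

Next, merging a collection $J$ of classes into $A$ does not increase $r$, and it leaves at most $K(f)-|J|+1$ labels. It therefore changes $Q$ by at most

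$$\gamma+\sum_{j\in J}\big(\tilde c(T_j,A)-\tilde c(T_j,B_j)-\gamma\big).$$

The merge in step 2 minimizes this expression over $J$. Since $f$ is terminal, the sum over $J$ is at least $-2\gamma$ for every $J$ and $A$. Apply this with $J=\{j:A_j=A\}$ and add over the labels $A$ of $g$ to get (7). ∎

**Theorem 1.** *For every $\theta$, with probability at least $1-n^{-4}$, the output of Algorithm 1 satisfies*

$$\|\hat\theta-\theta\|^2\le200\min_{g:V\to\mathcal A}Q^*(g).$$

*Proof.* Work on the event of Lemma 1. Summing (4) over the classes of any labeling $f$ gives

$$|\tilde c(f)-c^*(f)|\le\tfrac12c^*(f)+\tfrac14\big(\lambda r(f)+\rho K(f)\big). \tag{8}$$

Thus $Q(f)-\|\xi\|^2$ lies between $\frac12Q^*(f)$ and $\frac32Q^*(f)$. It is always positive, and its initial value is at most $\frac32n(\rho+\lambda+\gamma)\le1.8\,n\gamma$. Fewer than $2n$ moves are accepted, so the final labeling $f$ is terminal.

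Fix $g$. Applying (8) to both sides of (6) gives

$$c^*(f)+\lambda r(f)\le\tfrac92Q^*(g)+\tfrac12\rho K(f). \tag{9}$$

To bound $K(f)$, we use a random merge. Pick $u_j$ uniformly from $T_j$ and set $A_j=g(u_j)$. For $u,v\in T_j$,

$$\|\theta_v-\bar\theta_{g(u)}\|^2\le3\|\theta_v-\bar\theta_{B_j}\|^2+3\|\theta_u-\bar\theta_{B_j}\|^2+3\|\theta_u-\bar\theta_{g(u)}\|^2 .$$

Also $\mathbb E\sum_j\rho|T_j|/|A_j|=\sum_u\rho/|g(u)|$. Hence

$$\mathbb E\sum_jc^*(T_j,A_j)\le6c^*(f)+3c^*(g).$$

Take expectations in (7), and use (4), (8) and then (9):

$$\begin{aligned}\gamma K(f)&\le2\gamma K(g)+9c^*(f)+\tfrac92c^*(g)+\tfrac12\lambda r(f)+\tfrac12\rho K(f)\\&\le45\,Q^*(g)+5\rho K(f).\end{aligned}$$

Since $\gamma\ge10\rho$, we get $\gamma K(f)\le90Q^*(g)$. Then (9) gives $c^*(f)+\lambda r(f)\le 9Q^*(g)$, so $Q^*(f)\le99Q^*(g)$.

Finally, $\Pi_f\theta$ is the best approximation of $\theta$ that is constant on the classes of $f$. By (5),

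$$\|\hat\theta-\theta\|^2=\|\theta-\Pi_f\theta\|^2+\|\Pi_f\xi\|^2\le c^*(f)+2dK(f)+\lambda r(f)\le2Q^*(f).\qquad∎$$

It remains to choose the labels. Let $\mathcal A_D$ consist of the nonempty unions of at most $D$ dyadic intervals, so that $|\mathcal A_D|\le(2n)^D\le n^{2D}$.

**Corollary 1.** *Let $1\le D\le\lceil d/\log n\rceil$. With $\mathcal A=\mathcal A_D$, Algorithm 1 runs in time $O((n^2+nd)(2n)^D)$. For every $\theta$, with probability at least $1-n^{-4}$,*

$$\|\hat\theta-\theta\|^2\le C\inf_{\theta'}\Big\{\|\theta'-\theta\|^2+K(\theta')\,d+\big(s(\theta')+1\big)\Big(\log n+\sqrt{\tfrac{d\log n}{D}}\Big)\Big\},$$

*where $C$ is an absolute constant.*

*Proof.* Let $S$ be a class of $\theta'$, with value $\mu$, and put $e_S=\sum_{v\in S}\|\theta_v-\mu\|^2$. Call a run of $S$ *good* if the average of $\|\theta_v-\mu\|^2$ over it is at most $2e_S/|S|$. Good runs cover at least half of $S$.

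Take the $D$ longest good runs, or all of them if there are fewer. In each, take a dyadic interval of at least a quarter of its length, and let $A$ be the union of these intervals. Then

$$|S|/|A|\le8\big(1+r(S)/D\big),\qquad\|\bar\theta_A-\mu\|^2\le8e_S/|S|,$$

where the second bound uses Jensen's inequality. Hence $c^*(S,A)\le18e_S+8\rho+8\lambda r(S)$. Labeling every class in this way gives a $g$ with

$$Q^*(g)\le18\|\theta'-\theta\|^2+9\lambda r(\theta')+(d+18\rho)K(\theta').$$

The restriction on $D$ implies $\rho\le800(d+\log n)$. Now apply (3) and Theorem 1. ∎

The choice $D=1$ gives the polynomial-time rate. The largest allowed $D$ gives the statistical rate $O(Kd+(s+1)\log n)$. For regions that are not thin, a small family of labels already reaches that rate.

**Corollary 2.** *Suppose each class $S$ of $\theta$ contains a ball of $G$ with at least $\eta|S|$ vertices. Let $\mathcal A$ be the family of balls and $D=\lceil d/\log n\rceil$. Then Algorithm 1 runs in polynomial time and, with probability at least $1-n^{-4}$, has loss $O\big(K(\theta)(d+\log n)/\eta+s(\theta)\log n\big)$.*

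*Proof.* There are at most $n^2$ balls, and $\lambda\le800\log n$. Label each class by its ball. Then $c^*(g)\le\rho K(\theta)/\eta$, and Theorem 1 applies. ∎

These bounds also hold in expectation if we project $\hat\theta$ onto the ball of squared radius $2nd+12\log n$ around $Y$. With probability $1-O(n^{-4})$ the ball contains $\theta$, and then projection does not increase the loss. By Cauchy–Schwarz, the exceptional events contribute $O(nd\cdot n^{-2})$ to the risk.

## 5 PLANTED CLIQUES AND CONNECTED REGIONS

In this section we turn a hypergraph into a noisy image. We flatten its adjacency tensor into a matrix with rows in $\mathbb R^d$, indexed by tuples of vertices. A row has nonzero mean exactly when its whole tuple lies in the clique. Each pixel then receives a noisy copy of one row.

Two requirements compete. The pixels with nonzero mean must form a connected set wherever the clique lies. Also, no row may be used too often, because making $M$ independent copies of a row divides the squared norm of its mean by $M$. This rules out long fixed connectors. We meet both requirements by building the connectors recursively.

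**Definition 2 (Address).** An *address* is a word in $([N]\cup\{*\})^h$. Given sets $C_1,\dots,C_h\subseteq[N]$, a pixel with address $(i_1,\dots,i_h)$ is *active* if $i_\ell\in C_\ell\cup\{*\}$ for every $\ell$. A pixel without an address is inactive.

**Lemma 3 (Layout).** *Let $w\ge2$ be an integer and $h=w^2$. Let $[N]$, with $N\ge2$, be divided into $b$ blocks of size $q$, where $b$ divides $q$. In time $N^{O(h)}$ one can construct a square grid and give addresses to some of its pixels so that:*

1. *No address is used by more than $(4q)^{3w}(4q/b)^h$ pixels.*
2. *If every $C_\ell$ meets every block, the active set is connected and has at least $q^h$ pixels.*
3. *If every $C_\ell$ meets every block exactly once, the inactive set is also connected.*

The construction is in Appendix A.2.

**Theorem 2.** *Assume HPC and fix $\varepsilon>0$. No randomized estimator running in time polynomial in $n$ and $d$ satisfies*

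$$\mathbb E\|\hat\theta-\theta\|^2\le\big(d+s(\theta)\big)\,d^{1/2-\varepsilon} \tag{10}$$

*for all square grids, all $d$, and all signals that equal some $\mu\in\mathbb R^d$ on a connected set $S$ and vanish elsewhere. This holds even if the estimator is given $s(\theta)$. Under partite HPC, it holds even if the complement of $S$ is also required to be connected.*

The instances in the proof have $n\le d^{O(1)}$, so allowing powers of $\log n$ in (10) makes no difference.

*Proof.* Suppose such an estimator exists. We may assume $\varepsilon<1/2$.

*Parameters.* Choose a rational $\delta\in(0,\varepsilon/40]$ and an even integer $w\ge24/\varepsilon$. Put $h=w^2$ and $p=3h/2$. Let $N\to\infty$ through powers of two for which $N^{1/2}$ and $N^\delta$ are also powers of two. Consider the $p$-uniform problem with $\nu=pN$ and $\kappa=pN^{1/2-\delta}$. For large $N$ we have $\kappa\le\nu^{1/2-\delta/2}$, so the conjectures apply.

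Split the vertices into $p$ groups, each identified with $[N]$, and let $C_\ell$ be the part of the clique in group $\ell$. In the partite case, each group consists of $b=N^{1/2-\delta}$ of the given blocks. Otherwise, divide each group into $b=N^{1/2-2\delta}$ equal blocks. Each of these misses the clique with probability at most $\exp(-N^\delta)$.

In both cases $q=N/b\ge\sqrt N$, and $q/b$ is an integer no larger than $N^{4\delta}$. Under the alternative, every block meets the clique with probability $1-o(1)$. We condition on such a clique, so that $|C_\ell|\ge N^{1/2-2\delta}$ for all $\ell$.

*Gaussianization.* Keep the hyperedge indicators with one vertex in each group. They are independent given the clique. Let $a=1/\log N$, and let $\varphi$ be the standard normal density. Replace each $1$ by a sample from $N(a,1)$. Replace each $0$ by a sample from the density proportional to $(2\varphi(x)-\varphi(x-a))_+$, using rejection sampling from $\varphi$ with at most $N$ trials.

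The negative part of $2\varphi(x)-\varphi(x-a)$ has mass at most $\Pr[N(a,1)\ge(\log2)/a]=N^{-\omega(1)}$. So a fair bit is mapped to within total variation $N^{-\omega(1)}$ of $N(0,1)$. There are only $N^p$ entries, so we may treat them as exactly Gaussian at a cost of $o(1)$ in error probability.

Index rows by the first $h$ groups and columns by the other $h/2$ groups, so that $d=N^{h/2}$. The rows are independent Gaussian vectors with identity covariance. Under the null, all have mean zero. Under the alternative, the rows in $C_1\times\dots\times C_h$ have mean $z=a\mathbf 1_{C_{h+1}\times\dots\times C_p}$, and the others have mean zero.

*Drawing the image.* Take the layout of Lemma 3 and a guess $u\in[N]^h$. Assign each addressed pixel to a row by replacing every $*$ in position $\ell$ with $u_\ell$. A row is assigned at most

$$M=2^h(4q)^{3w}(4q/b)^h=O(N^{3w+4\delta h})$$

pixels.

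Stack each row with $2M-1$ fresh standard Gaussian vectors, and apply an orthogonal matrix whose first column has all entries $(2M)^{-1/2}$. This gives $2M$ independent Gaussian vectors with identity covariance, whose mean is the row's mean divided by $\sqrt{2M}$. Give two different ones to each pixel assigned to the row. Give pure noise to pixels without an address.

We obtain two independent samples $Y,Y'$ from (1) with the same $\theta$. Under the null, $\theta=0$ for every guess. Under the alternative, take $u\in C_1\times\dots\times C_h$. Then $\theta$ equals $\mu=z/\sqrt{2M}$ on the active set $S$ and vanishes elsewhere. By Lemma 3, $S$ has the connectivity required in the theorem, and $|S|\ge q^h\ge d$. Moreover,

$$\|\mu\|^2\ge N^{h/4-5\delta h-3w-o(1)}=d^{1/2-10\delta-6/w-o(1)}\ge d^{1/2-\varepsilon/2-o(1)} .$$

Since $s(\theta)\le4|S|$, the right side of (10) is at most $5|S|d^{1/2-\varepsilon}=o(\|\theta\|^2)$.

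*The test.* For every guess $u$ and every candidate value $s\le2n$, run the estimator on $Y$ and compute $\langle\hat\theta,Y'\rangle/\|\hat\theta\|$, taken to be zero if $\hat\theta=0$. Reject the null if any of these statistics exceeds $\sqrt N/2$.

Under the null, each statistic is standard normal or zero. There are polynomially many, so the test rejects with probability $o(1)$.

Under the alternative, consider a correct guess and the correct $s$. By Markov's inequality, $\|\hat\theta-\theta\|\le\|\theta\|/2$ with probability $1-o(1)$. Given such a $\hat\theta$, the statistic is normal with variance one and mean at least $\frac{\sqrt3}2\|\theta\|\ge\frac{\sqrt3}2\sqrt N$. The test therefore rejects with probability $1-o(1)$, contradicting the conjecture. ∎

On three-dimensional grids, HPC alone gives the statement with both regions connected. Place the layout in a face of the cube. Every inactive pixel of that face is then adjacent to the next layer, and the proof goes through with $s(\theta)\le5|S|$.

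## 6 LOW-DEGREE POLYNOMIALS AND THIN CURVES

Theorem 2 matches Corollary 1 at $D=1$. For larger $D$, we consider estimators whose coordinates are polynomials of degree at most $D$ in $Y$. These are a common proxy for algorithms with running time $n^{\tilde O(D)}$. That correspondence is heuristic, and the theorem below does not rely on it.

**Theorem 3.** *Let $m\ge2$ be a power of two, let $G$ be the square grid of side $m+4$, and let $d,D\ge1$. There is a prior $\pi$ on signals with two connected classes and $s(\theta)\le8m$ such that every estimator $F$ of degree at most $D$ satisfies*

$$\max\Big\{\mathbb E_0\|F\|^2,\ \mathbb E_{\theta\sim\pi}\mathbb E_\theta\|F-\theta\|^2\Big\}\ge\frac{m\sqrt{d/D}}{3840\,(\log_2m)^2}.$$

*Here $\mathbb E_0$ is expectation under the zero signal.*

*Proof.* We draw a curve that is hard to predict at every scale, in the manner of Häggström and Mossel (1998). Let $k=\log_2m$. For each dyadic interval $I\subsetneq[m]$, draw $U_I$ independently and uniformly from $[0,1/k]$. For $t\in[m]$, set

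$$Z(t)=\sum_IU_I\,|I\cap[t]|,\qquad H(t)=\lfloor Z(t)\rfloor .$$

Let $S$ consist of the pixels $(t,H(t))$ and $(t,H(t)+1)$, inside the grid $\{-1,\dots,m+2\}^2$. Each $t$ lies in $k$ of the intervals, so $H$ has increments in $\{0,1\}$, and $S$ is connected. Its complement is connected through the border of the grid. Also $|S|=2m$.

Let $\Lambda=24k^2$ and $\beta=\sqrt{d/D}/(160\Lambda)$. Independently of $S$, draw $\mu$ uniformly from $\{\pm\sqrt{\beta/d}\}^d$. Let $\theta$ equal $\mu$ on $S$ and zero elsewhere. This defines $\pi$, and $\|\theta\|^2=B:=2m\beta$.

*Overlap of two draws.* Fix an independent copy $H'$, and let $J$ count the times $t$ with $|H(t)-H'(t)|\le1$. For $0\le t<t'\le m$, choose a dyadic interval $I\subsetneq[m]$ inside $(t,t']$ with $|I|\ge(t'-t)/4$. Condition on all variables except $U_I$. This determines $H$ up to time $t$, and leaves $Z(t')$ uniform on an interval of length $|I|/k$. So time $t'$ is counted with conditional probability at most $12k/(t'-t)$.

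Summing over increasing sequences of $j$ times gives

$$\mathbb E\binom Jj\le\Big(\sum_{i=1}^m\frac{12k}i\Big)^j\le\Lambda^j .$$

Therefore $\mathbb Ee^{J/(4\Lambda)}\le\mathbb E(1+\frac1{2\Lambda})^J\le2$. Since $|S\cap S'|\le2J$, we obtain $\mathbb E|S\cap S'|^j\le2\,j!\,(8\Lambda)^j$. Khintchine's inequality gives $\mathbb E|\langle\mu,\mu'\rangle|^j\le(\beta\sqrt{j/d})^j$. For independent $\theta,\theta'\sim\pi$, it follows that

$$\mathbb E|\langle\theta,\theta'\rangle|^j\le2\,j!\,20^{-j},\qquad1\le j\le D. \tag{11}$$

*Correlation with a polynomial.* Let $L_\theta=\exp(\langle\theta,Y\rangle-\|\theta\|^2/2)$ be the likelihood ratio. Let $L_\theta^{\le D}$ be its orthogonal projection, under the zero signal, onto polynomials of degree at most $D$. The Hermite expansion gives (see Kunisky et al., 2019)

$$\mathbb E_0\big[L_\theta^{\le D}L_{\theta'}^{\le D}\big]=\sum_{j=0}^D\frac{\langle\theta,\theta'\rangle^j}{j!}.$$

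Put $\Psi=\mathbb E_{\theta\sim\pi}[\theta L_\theta^{\le D}]$. Using $\mathbb E\langle\theta,\theta'\rangle=0$, $|\langle\theta,\theta'\rangle|\le B$ and (11),

$$\mathbb E_0\|\Psi\|^2=\sum_{j=0}^D\frac{\mathbb E\langle\theta,\theta'\rangle^{j+1}}{j!}\le 2B\sum_{j\ge1}20^{-j}\le\frac B8 .$$

Suppose $\mathbb E_0\|F\|^2\le B/2$. Because $F$ has degree at most $D$, Cauchy–Schwarz gives

$$\mathbb E_{\theta\sim\pi}\mathbb E_\theta\langle F,\theta\rangle=\mathbb E_0\langle F,\Psi\rangle\le B/4.$$

The risk under $\pi$ is then at least $B-2\cdot B/4=B/2$. In either case the maximum in the theorem is at least $B/2=m\beta$. ∎

## 7 CONCLUSION

The statistical guarantees of $\alpha$-expansion extend to vector signals without discretization, at a cost of about $\sqrt d$ per boundary edge. Under HPC, no polynomial-time method improves this exponent, even for a single connected object in the plane. The extra cost disappears when every region contains a ball of comparable size.

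Our bounds do not determine the logarithmic factors. For superpolynomial running times, the lower bound covers only polynomial estimators. It would also be interesting to identify the graphs on which connected regions can always be estimated efficiently at the statistical rate.

## A Supplementary Material

### A.1 Proof of Lemma 1

For $r\ge0$, let $x_r=10(r+D)\log n$. Fix $S$ and $A$, and write

$$r=r(S),\qquad\tau=|S|/|A|,\qquad\Delta_v=\theta_v-\bar\theta_A,\qquad e=\sum_{v\in S}\|\Delta_v\|^2 .$$

Then $c^*(S,A)=e+\rho\tau$. The vector $\Gamma=\sqrt{|A|}\,\bar\xi_A$ is standard Gaussian, and

$$\sum_{v\in S}\xi_v=\frac{|S\cap A|}{\sqrt{|A|}}\,\Gamma+\zeta,$$

where $\zeta$ is a centered Gaussian vector, independent of $\Gamma$, with covariance at most $|S|I_d$. Expanding the squares gives

$$\begin{aligned}\tilde c(S,A)-c^*(S,A)={}&2\sum_{v\in S}\langle\Delta_v,\xi_v\rangle-\frac2{\sqrt{|A|}}\sum_{v\in S}\langle\Delta_v,\Gamma\rangle\\&+\Big(\tau-\frac{2|S\cap A|}{|A|}\Big)\big(\|\Gamma\|^2-d\big)-\frac{2\langle\zeta,\Gamma\rangle}{\sqrt{|A|}} .\end{aligned}$$

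We bound the absolute values of the four terms using (2). The second and third require no union bound over $S$.

1. The first term is Gaussian with variance $4e$. It is at most $\sqrt{8ex_r}\le e/4+8x_r$, except with probability $2\exp(-x_r)$.
2. For each pair $(v,A)$, we have $2|\langle\Delta_v,\Gamma\rangle|/\sqrt{|A|}\le\|\Delta_v\|^2/4+8x_0/|A|$, except with probability $2\exp(-x_0)$. The second term is then at most $e/4+8\tau x_0$.
3. For each $A$, we have $|\|\Gamma\|^2-d|\le2\sqrt{dx_0}+2x_0$, except with probability $2\exp(-x_0)$. The coefficient in the third term lies in $[-\tau,\tau]$. On this event we also have $\|\Gamma\|^2\le2d+3x_0$.
4. Given $\Gamma$, the fourth term is Gaussian with variance at most $4\tau\|\Gamma\|^2$. It is at most $\sqrt{8\tau x_r}\,\|\Gamma\|\le\rho\tau/4+8x_r\|\Gamma\|^2/\rho$, except with probability $2\exp(-x_r)$.

At most $n^{2r}$ sets have $r$ runs. So all these bounds hold simultaneously, except with probability at most

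$$n^{2D}\Big(2(n+1)n^{-10D}+4\sum_{r\ge1}n^{2r-10(r+D)}\Big)\le(2n+3)n^{-8}.$$

When they hold,

$$|\tilde c(S,A)-c^*(S,A)|\le\frac e2+\tau\Big(10x_0+2\sqrt{dx_0}+\frac\rho4\Big)+8x_r\Big(1+\frac{2d+3x_0}\rho\Big).$$

By the definition of $\rho$, we have $10x_0+2\sqrt{dx_0}\le\rho/4$. The first two terms therefore sum to at most $c^*(S,A)/2$. For the last term, use $\lambda\ge400\log n$ and $\lambda\rho\ge400^2(d+D\log n)\log n$. It is at most

$$\Big(\frac{80}{400}+\frac{2400}{400^2}\Big)\lambda(r+D)\le\frac{\lambda r+\rho}4 .$$

This proves (4).

At most $n^{2r}$ partitions of $[n]$ have $r$ runs in total, since a partition is determined by the starting point and class of each run. For a fixed partition with $K$ classes, $\|\Pi_f\xi\|^2$ has distribution $\chi^2_{Kd}$. It is at most $2Kd+30r\log n$, except with probability $2n^{-10r}$. A union bound proves (5), except with probability $3n^{-8}$. Finally, $(2n+6)n^{-8}\le n^{-4}$ for $n\ge2$. ∎

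### A.2 Proof of Lemma 3

We build subgraphs $W_\ell$ of the lattice $\mathbb Z^2$, called *wires*, for $1-w\le\ell\le h$. The wire $W_\ell$ has *terminals* $(0,0)$ and $(X_\ell,0)$. Its vertices and edges, together called *cells*, carry addresses in which every position above $\ell$ is $*$. Both terminals have the address $(*,\dots,*)$. Active cells are defined as in Definition 2.

**Construction.** For $\ell\le0$, let $W_\ell$ be a straight path of length $X_\ell=(4q)^{\ell+w-1}$, with all addresses equal to $(*,\dots,*)$.

For $\ell\ge1$, put $P=X_{\ell-w}$. We first draw a skeleton from two kinds of segments: *units*, of length $P$, and *lanes*, of length $X_{\ell-1}$. A *stage* is a ladder standing on the horizontal axis. Its two vertical sides are $X_{\ell-1}$ apart and consist of $q$ units each. They are joined by $q$ horizontal lanes, at heights $P,2P,\dots,qP$. From left to right, the skeleton consists of:

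- $2q$ units along the axis;
- $4q$ stages, with the feet of consecutive stages joined by one unit along the axis;
- $2q$ more units along the axis.

Assign the $b$ blocks to the stages cyclically, so that each block is used $4q/b$ times. Index the lanes of a stage by the $q$ elements of its block.

Replace each unit by a copy of $W_{\ell-w}$, rotated if the unit is vertical. Replace each lane with index $i$ by a copy of $W_{\ell-1}$, and write $i$ in position $\ell$ of all its addresses, except at its two terminals. The result is $W_\ell$. Every junction of the skeleton is a terminal of some unit and has address $(*,\dots,*)$.

Since $X_\ell=4qX_{\ell-1}+(8q-1)P$ for $\ell\ge1$, at all levels we have

$$4qX_{\ell-1}\le X_\ell\le12qX_{\ell-1}. \tag{12}$$

**The copies meet only at junctions.** We prove this by induction, together with the claim that for $\ell\ge1$, every point $(x,y)$ of $W_\ell$ other than its terminals satisfies

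$$|y|<\min\{x,\ X_\ell-x,\ X_{\ell+1-w}/2\}. \tag{13}$$

Consider a nonterminal point of a copy used in $W_\ell$. Either the copy is straight, or (13) applies to it. In both cases, the point's distance from its own skeleton segment is less than $P/2$. It is also less than the distance, measured along that segment, to either endpoint.

Any other skeleton segment is of one of two types. It may be disjoint from this one, and then it is at distance at least $P$ from it. Or it shares an endpoint, and then it lies in the closed half-plane beyond that endpoint. In both cases, the point is strictly closer to its own segment than to the other. So different copies can share only terminals.

To check (13) for $W_\ell$, note that all its points have

$$|y|<(q+\tfrac12)P\le2qP\le X_{\ell+1-w}/2.$$

Copies along the axis inherit the condition $|y|<\min\{x,X_\ell-x\}$. All other copies have $\min\{x,X_\ell-x\}>(2q-\frac12)P\ge(q+\frac12)P$. This completes the induction.

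**Multiplicity.** Let $M_\ell$ be the largest number of cells of $W_\ell$ with the same address. For $\ell\le0$, we have $M_\ell\le2X_0+1\le(4q)^w$.

For $\ell\ge1$, an address with $i\ne *$ in position $\ell$ occurs only in the $4q/b$ lanes with index $i$. An address with $*$ in that position occurs only in units, of which there are $8q^2+8q-1\le(4q)^2$. Hence

$$M_\ell\le\max\big\{(4q/b)\,M_{\ell-1},\ (4q)^2M_{\ell-w}\big\}.$$

Starting from $\ell=h=w^2$, the first alternative is used at most $h$ times and the second at most $w$ times. Therefore $M_h\le(4q)^{3w}(4q/b)^h$.

**Connectivity.** Suppose each $C_\ell$ meets every block. We show by induction that the active cells of $W_\ell$ form a connected subgraph containing both terminals. This is clear for straight wires.

For $\ell\ge1$, every unit contributes such a subgraph, and so does every lane whose index lies in $C_\ell$. Every other lane contributes only its terminals. Each stage has a lane with index in $C_\ell$, so the skeleton formed by the units and these lanes is connected. The claim follows.

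If each $C_\ell$ meets every block exactly once, this skeleton is a tree. The same induction then shows that the active subgraph is a tree.

**From cells to pixels.** Scale $W_h$ by two. Represent each vertex by its position and each edge by its midpoint, keeping their addresses. Enclose the drawing, with a margin, in a square grid whose border lines have odd coordinates. By (12) and (13), the grid has $N^{O(h)}$ pixels and can be built in time $N^{O(h)}$.

Part 1 is the bound on $M_h$. Part 2 holds because the active subgraph is connected and joins terminals at distance $X_h\ge q^h$.

For part 3, note that pixels with two odd coordinates are the centers of lattice faces, and all are inactive. Neighboring centers are joined through the pixel between them, unless that pixel represents an active edge. A tree does not separate the plane, and the border of the grid is inactive, so all face centers lie in one inactive component. Every inactive pixel at an edge midpoint is adjacent to a face center. Every inactive pixel at a lattice vertex is adjacent to an inactive edge midpoint, because active edges have active endpoints. So the inactive set is connected. ∎
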